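\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\PU}{\mathsf{PU}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ex}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calW}{\mathcal W}
\DeclareMathOperator{\Tr}{Tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{Random circuits over arbitrary universal gates:\\ constant spectral gap up to exponential order}
\author{Claude}
\date{Autonomous unpublished manuscript}

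\begin{document}
\maketitle

\begin{abstract}
We prove that a brickwork random circuit on $n$ qudits, with gates drawn from any fixed universal two-qudit gate set that contains the identity, has a constant spectral gap in all moments of order $t\le b^n$, for any fixed $b$. The gates need not have algebraic entries, be closed under inverses, or include any Clifford gate. The previous bound in this generality was $\Omega(1/\log^2t)$. Our bound depends on the gates only through their two-qudit gap at one fixed order. It is therefore stable under small perturbations, and allows a different gate distribution on every bond.

It follows that these circuits form approximate unitary $t$-designs with multiplicative error $\epsilon$ in depth $\mathcal O(nt+\log\frac1\epsilon)$ for all $t\le b^n$. For unrestricted $t$, we show that the gaps of the individual bonds add up until they reach a constant.

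A constant gap is not known for a single bond, so it cannot be passed from small subsystems to the chain. We use the length of the chain instead. A staircase circuit produces exponentially small rotations while using each bond only a bounded number of times.
\end{abstract}

\tableofcontents

\section{Introduction}

Baer and Haah~\cite{BH} proved that the brickwork circuit of Haar random two-qubit gates has a spectral gap independent of the number of qubits and of the representation. A device with a finite list of gates cannot sample Haar random ones. The theorem carries over to a finite universal gate set whose matrix entries are algebraic numbers, by the work of Bourgain and Gamburd~\cite{BG}, but an arbitrarily small miscalibration destroys that hypothesis. We ask whether the constant rate of convergence follows from universality alone.

\begin{definition}
Let $\nu$ be a probability measure on $\PU(d)$ and $\rho$ a finite dimensional unitary representation, with projector $\Pi$ onto its invariant vectors. Put
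\[
M(\nu,\rho)=\Ex_{g\sim\nu}\,\rho(g),\qquad \Delta(\nu,\rho)=1-\norm{M(\nu,\rho)-\Pi}.
\]
The \emph{spectral gap at order $t$} is $\Delta_t(\nu)=\Delta(\nu,\tau_{t,t})$, where $\tau_{t,t}(U)=U^{\otimes t}\otimes\bar U^{\otimes t}$.
\end{definition}

\begin{definition}
Consider a chain of $n\ge2$ sites, each of dimension $q\ge 2$. Bond $j$ consists of sites $j,j+1$, and carries a probability measure $\nu_j$ on $\PU(q^2)$. We study three walks on $\PU(q^n)$, whose steps are as follows.
\begin{itemize}
\item Brickwork Circuit $\nu_{\mathsf{BW}}$. Draw $U_j\sim\nu_j$ independently. Apply those on the odd bonds, and then those on the even bonds.
\item Random Bond $\nu_{\mathsf{1D}}$. Choose a bond $j$ uniformly and apply $U\sim\nu_j$ to it.
\item All-to-All Circuit $\nu_{\mathsf{All}}$, defined when all $\nu_j$ are equal. Choose an ordered pair of distinct sites uniformly and apply $U\sim\nu_1$ to it.
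\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
For every $q\ge2$ there is an integer $t_0=t_0(q)$, and for every $b>1$ there is $c=c(q,b)>0$, with the following property. Let $n\ge2$, let $\nu_1,\dots,\nu_{n-1}$ be arbitrary, and put $\gamma=\min_j\Delta_{t_0}(\nu_j)$. Then for all $t\le b^n$,
\begin{enumerate}
\item $\Delta_t(\nu_{\mathsf{BW}})\ge c\gamma$,
\item $\Delta_t(\nu_{\mathsf{1D}})\ge c\gamma/n$ and $\Delta_t(\nu_{\mathsf{All}})\ge c\gamma/n$.
\end{enumerate}
\end{theorem}

Call a set of gates \emph{universal} if it generates a dense subgroup of $\PU(q^2)$. If the support of $\nu$ is universal and contains the identity, then $\Delta_{t_0}(\nu)>0$. Indeed, a vector whose norm is preserved by $M(\nu,\tau_{t_0,t_0})$ is fixed by every gate, and hence is invariant. So \ref{thm:main} gives a constant gap for every such gate set. Moreover, $\gamma$ is determined by matrices of fixed size and is continuous in the gates. The same constant thus works on a whole neighborhood of the gate set, even if the perturbation varies from bond to bond.

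The second result has no restriction on the order.

\begin{theorem}\label{thm:add}
With $t_0$ and $\gamma$ as above, there is $c=c(q)>0$ such that for all $n\ge2$ and $t\ge1$,
\[
\Delta_t(\nu_{\mathsf{BW}})\ge c\,\min\Big\{\gamma,\ \sum_{j=1}^{n-1}\Delta_t(\nu_j)\Big\}.
\]
\end{theorem}

The usual comparison with Haar random gates gives $\min_j\Delta_t(\nu_j)$ in place of the sum.

The range $t\le4^n$ contains every order used in the complexity growth argument of~\cite{BH}. That application therefore extends to arbitrary universal gates, as does the design bound in this range.

\begin{corollary}[See \S\ref{sec:applications}]\label{cor:applications}
Let every $\nu_j$ equal a fixed measure whose support is universal and contains the identity. Implicit constants below may depend on this measure and on $b,\eta,\kappa$.
\begin{enumerate}
\item For $t\le b^n$, the Brickwork Circuit of depth $\mathcal O(nt+\log\frac1\epsilon)$ is an approximate unitary $t$-design with multiplicative error $\epsilon$.
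\item Let $q=2$, $\eta\in(0,\frac12)$ and $\kappa\in(0,1)$. There is a constant $C$ such that, for $Cn^2\le L\le4^{(1-\kappa)n}$, the following holds with probability $1-e^{-\Omega(L/n)}$. Approximating the All-to-All Circuit with $L$ steps within $\eta$ in operator norm takes $\Omega\big(L/(n\log(nL))\big)$ two-qubit gates.
\end{enumerate}
\end{corollary}

We do not prove, for an arbitrary universal gate set, a gap that is uniform in all $t$ at fixed $n$. For $n=2$ that statement is the spectral gap conjecture for dense subgroups of $\PU(q^2)$.

\subsection{Previous work}

For Haar random gates, Brand\~ao, Harrow and Horodecki~\cite{BHH} obtained a gap inverse polynomial in $t$. Chen et al.~\cite{CHH} improved it to inverse polylogarithmic for $t$ up to an exponential in $n$, and Baer and Haah~\cite{BH} to a constant for all $t$. The exact brickwork gap is now known for every $q$; see Dong and Fan~\cite{DF} and the references there. We use the Haar gap as an input. Li~\cite{Li} improved the complexity bound for Haar random gates by differentiating in the gate parameters.

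Other gate distributions are usually treated by comparing each gate with a Haar random one. This costs a factor $\Delta_t(\nu_j)$; see~\cite{BHH,OSH,Yada}. For a finite universal set with algebraic entries that contains the identity, this factor is bounded below uniformly in $t$~\cite{BG,BdS}. The depth-one expanders of~\cite{Anshu}, which consist of Clifford and $T$ gates, are also algebraic. Whether a generic finite set has a gap is a question going back to Gamburd, Jakobson and Sarnak~\cite{GJS}; see~\cite{PS} for a recent zero-one law.

Without an arithmetic hypothesis, the best bound we know of is Varj\'u's~\cite{Varju}, which gives $\Delta_t(\nu_j)=\Omega(1/\log^2t)$. Oszmaniec, Sawicki and Horodecki~\cite{OSH} applied it to random circuits. Together with~\cite{BH} it gives a brickwork gap $\Omega(1/n^2)$ at $t=4^n$. Varj\'u's exponent can be lowered for particular groups, but the bound still tends to zero. Theorem~\ref{thm:main} removes this loss without improving the two-site estimate.

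Several of our tools are adapted from earlier work. Detecting a high frequency by a group element at the matching distance from the identity is the idea of Dolgopyat's bound~\cite{Dolgopyat}. Coherent states and their classical limit are standard~\cite{Simon}. Section~\ref{sec:spreading} follows the pattern of Nachtergaele's martingale method~\cite{Nachtergaele}. Lemmas~\ref{lem:cheap} and~\ref{lem:detect} are versions, for contractions, of the quantum union bound~\cite{Gao} and of the proof of the detectability lemma in~\cite{AAV}.

\subsection{Proof ideas}

Suppose that a unit vector $\psi$ is nearly fixed by the gates, in the sense that its squared displacements have a small sum $E$ over the bonds. We must show that $\psi$ overlaps the invariant subspace. A representation with highest weight of size $R$ is sensitive to rotations by an angle near $1/R$. On one bond, reaching such an angle takes a word whose length grows with $R$, and a long word need not nearly fix $\psi$.

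On a chain, we can conjugate one gate by a staircase of gates that are each at distance about $\delta$ from the identity. The $j$th stair changes the result by about $\delta^j$. Comparing two staircases that agree at the start thus gives an exponentially small rotation. Each bond is used a bounded number of times. If the stairs are raised to random symmetric powers, their displacements add in squares, so the rotation nearly fixes $\psi$ however long the staircase is.

Such a small rotation acts on the coherent state transform of $\psi$ as multiplication by a phase, and the phase is a sum with one term for each stair. We show that the terms typically decrease geometrically as they pass through size one. Resampling the stairs from that point on then changes the phase by an amount bounded away from $2\pi\mathbb Z$, which is a contradiction. The main difficulty is that we know little about the distribution under which the terms must be typical. Lemma~\ref{lem:dips} bounds the probability of an atypical term by the energy of a single bond, so the failures add up to $\mathcal O(E)$. See \S\ref{sec:coherent} and \S\ref{sec:staircases}.

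Applied to nested intervals, this argument finds a bond on which $\psi$ is nearly Haar invariant. Invariance then spreads from that bond to the whole chain. The reason is that, next to an invariant site, a bounded number of discrete gates acts like a Haar random gate in every representation. See \S\ref{sec:spreading} and \S\ref{sec:gaps}.

\subsection{Conventions and remarks}\label{sec:conventions}

We write elements of $\PU(d)$ as unitary matrices. The constants $C,c>0$ depend only on $q$ and may change from line to line. A subscript indicates further dependence. For an interval $I$ of sites, $\Pi_I$ is the projector onto the vectors fixed by all unitaries on $I$, and $\Pi_j=\Pi_{[j,j+1]}$.

We regard the highest weight $\lambda$ of an irrep of $\PU(d)$ as a traceless diagonal matrix with decreasing integer entries. Its \emph{size} is $R=\sum_i\abs{\lambda_i}$. The irreps in $\tau_{t,t}$ are exactly those of size at most $2t$. Restricting an irrep to the unitaries on a subinterval does not increase the size, since $\tau_{t,t}$ restricts to a multiple of $\tau_{t,t}$.

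We use two results from the literature.

\begin{theorem}[{Varj\'u~\cite[Theorem 6]{Varju}, for the group $\PU(q^2)$}]\label{thm:varju}
There are $t_0$ and $c>0$, depending only on $q$, such that every probability measure $\mu$ on $\PU(q^2)$ satisfies
\[
\Delta_t(\mu)\ge\frac{c\,\Delta_{t_0}(\mu)}{\log^2(2t)}\qquad\text{for all }t\ge1.
\]
\end{theorem}

\begin{theorem}[{\cite{BH} for $q=2$; \cite[Theorem 1.1]{DF} for all $q$}]\label{thm:haar}
There is an absolute constant $\Delta_0>0$ such that the Brickwork Circuit with Haar random gates has gap at least $\Delta_0$ in every representation of $\PU(q^n)$, for all $n\ge2$.
\end{theorem}

The integer $t_0$ in our theorems is that of \ref{thm:varju}. Call a measure $\mu$ \emph{positive} if $M(\mu,\rho)\succeq0$ for all $\rho$. A positive measure is symmetric.

In \S\S\ref{sec:coherent}--\ref{sec:staircases}, each bond $j$ carries a positive measure $\mu_j$ with $\Delta_{t_0}(\mu_j)\ge\frac12$. Given a representation $\rho$ and a unit vector $\psi$, we write
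\[
M_j=M(\mu_j,\rho),\qquad e_j=\langle\psi,(\one-M_j)\psi\rangle,\qquad E=\sum_je_j .
\]
Since $0\preceq M_j\preceq\one$, every integer $T\ge1$ satisfies
\begin{equation}\label{eq:power}
\norm{(\one-M_j^T)\psi}^2\le\langle\psi,(\one-M_j^T)\psi\rangle\le Te_j .
\end{equation}

\begin{lemma}\label{lem:approx}
For every unitary $u$ on bond $j$ and every $\epsilon>0$, there is a unitary $g$ on that bond with $\norm{g-u}\le\epsilon$ and $\norm{\rho(g)\psi-\psi}^2\le C_\epsilon e_j$.
\end{lemma}

\begin{proof}
By the Stone--Weierstrass theorem, some real polynomial function on $\PU(q^2)$ is at most the indicator of the $\epsilon$-ball around $u$ and has positive Haar mean. Its degree and mean can be taken independent of $u$, by translation. By \ref{thm:varju}, there is $T=T_\epsilon$ such that $\mu_j^{*T}$ gives the ball mass at least $c_\epsilon$. The mean of $\norm{\rho(g)\psi-\psi}^2$ under $\mu_j^{*T}$ is at most $2Te_j$ by \eqref{eq:power}. Hence some $g$ in the ball, with a suitable phase, has the required properties.
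\end{proof}

Finally, fix Hermitian $q\times q$ matrices $\sigma_0=\one,\sigma_1,\dots,\sigma_{q^2-1}$ that are orthonormal for the \emph{normalized} Hilbert--Schmidt inner product. We write $\norm{\cdot}_2$ for the corresponding norm on any number of sites. Greek subscripts on $\sigma$ are always nonzero.

\section{Coherent states}\label{sec:coherent}

Let $\rho$ be an irrep of $G=\PU(d)$, where $d=q^\ell$. Let $\lambda$ be its highest weight, $R$ its size, and $w$ a unit highest weight vector. Define
\[
(\calW\psi)(g)=\sqrt{\dim\rho}\ \langle\rho(g)w,\psi\rangle,\qquad \xi(g)=g\lambda g^\dagger .
\]
By Schur orthogonality, $\calW$ is an isometry into $L^2(G)$. It intertwines $\rho$ with left translation, and we also write $M_j$ for the averaging operator of $\mu_j$ on $L^2(G)$. The matrix $\xi$ is traceless and has trace norm $R$.

For Hermitian $X$, write $\rho(e^{\ii sX})=e^{\ii sJ(X)}$, and extend $J$ linearly to all matrices.

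\begin{lemma}\label{lem:classical}
For every Hermitian $X$, both
\[
\norm{\calW J(X)-\Tr(\xi X)\calW}\quad\text{and}\quad\norm{\calW\rho(e^{\ii X})-e^{\ii\Tr(\xi X)}\calW}
\]
are at most $d^2\sqrt R\,\norm X$.
\end{lemma}

\begin{proof}
Put $Y=g^\dagger Xg$, and let $E_{ab}$ be the matrix units. Then
\[
J(X)\rho(g)w=\Tr(\xi X)\,\rho(g)w+\sum_{a>b}Y_{ab}\,\rho(g)J(E_{ab})w .
\]
Here $\abs{Y_{ab}}\le\norm X$ and $\norm{J(E_{ab})w}^2=\lambda_b-\lambda_a\le R$. Pair with $\psi$ and apply Schur orthogonality to each term of the sum. This proves the first bound. The second follows by differentiating $e^{\ii(1-s)\Tr(\xi X)}\calW e^{\ii sJ(X)}$ in $s\in[0,1]$.
\end{proof}

\begin{definition}
A \emph{statistic} is a function $p(\xi)=(\sum_i\abs{\Tr(\xi Y_i)}^2)^{1/2}$ given by finitely many matrices $Y_i$. Let $\bar p(\xi)^2$ be the mean of $p(u\xi u^\dagger)^2$ over Haar random $u$ on bond $j$. The \emph{dip} of $p$ at bond $j$ is
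\[
x=\max\{0,\log(\bar p/p)\}\in[0,\infty],
\]
with $x=0$ when $\bar p=0$.
\end{definition}

\begin{lemma}\label{lem:escape}
Let $x$ be the dip of a statistic at bond $j$. For all $y\ge0$ and $T\ge1$, as operators on $L^2(G)$,
\[
\norm{\one_{\{x>y\}}M_j^T}\le C\big(e^{-cy}+e^{-cT^{1/4}}\big).
\]
\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz to the adjoint operator. This bounds the square of the norm by the supremum over $\xi$ of the probability that $x(u\xi u^\dagger)>y$, where $u\sim\mu_j^{*T}$. Fix $\xi$ with $\bar p(\xi)>0$, and let $P(u)$ be $p(u\xi u^\dagger)^2$ divided by its maximum over $u$. It is a polynomial of bidegree $(2,2)$ in $(u,\bar u)$, and the event implies $P\le e^{-2y}$.

The Haar measure of $\{P\le\epsilon\}$ is at most $C\epsilon^c$. To see this, translate so that the maximum is at the identity. On every maximal torus, $P$ is then a trigonometric polynomial of bounded degree with maximum one. The claim follows from the Remez inequality~\cite{Remez} and the Weyl integration formula, whose density is bounded.

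Let $k=\lfloor\min(e^{2y},e^{T^{1/4}})\rfloor$. We may assume $k\ge2$. The indicator of the event is at most $4(1-P)^k$, which has Haar mean at most $Ck^{-c}$. The function $(1-P)^k$ is bounded by one, and it lies in the span of the matrix coefficients of $\tau_{2k,2k}$, which has dimension at most $k^C$. By Fourier expansion and \ref{thm:varju}, its mean under $\mu_j^{*T}$ differs from its Haar mean by at most
\[
k^C\exp\big(-cT/\log^2(4k)\big)\le Ce^{-T^{1/4}}.\qedhere
\]
\end{proof}

A unit vector $\psi$ defines the probability measure $\abs{\calW\psi}^2\,\mathrm dg$ on $G$, under which $\xi$ is a random matrix. We write $\Pr$ and $\Ex$ for this measure. Let $\calF_j$ be the $\sigma$-algebra generated by the variables $\Tr(\xi Y)$ with $Y$ supported on $[1,j]$. Every event in $\calF_{j-1}$ is invariant under the unitaries on bond $j$.

The next lemma says that dips have exponential tails, as they do under the Haar measure, apart from an event that is charged to the energy of one bond.

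\begin{lemma}\label{lem:dips}
Let $x$ be the maximum of the dips at bond $j$ of at most eleven statistics, whose matrices are supported on $[1,j+1]$. There is an $\calF_{j+1}$-measurable $\tilde x\ge0$ such that
\[
\Pr[x\ne\tilde x]\le Ce_j\qquad\text{and}\qquad\Ex[e^{c\tilde x}\mid\calF_{j-1}]\le C .
\]
\end{lemma}

\begin{proof}
Write $M=M_j$ and $\mathcal E(f)=\langle f,(\one-M)f\rangle$. Given $y\ge0$, let $k\ge0$ be the least integer with $2^k\ge y^4$. Any $f\in L^2(G)$ decomposes as
\[
f=(\one-M)f+\sum_{i=0}^{k-1}M^{2^i}(\one-M^{2^i})f+M^{2^k}f .
\]
Multiply by $\one_{\{x>y\}}$ and use \ref{lem:escape} and \eqref{eq:power}. The $i$th term of the sum has norm at most $Ce^{-c2^{i/4}}\sqrt{2^i\mathcal E(f)}$, and these bounds are summable. Hence
\begin{equation}\label{eq:green}
\norm{\one_{\{x>y\}}f}^2\le C\,\mathcal E(f)+Ce^{-cy}\norm f^2 .
\end{equation}

Now take $f=\abs{\calW\psi}$. Since $M$ is an average of translations, $\mathcal E(f)\le\mathcal E(\calW\psi)=e_j$. For $A\in\calF_{j-1}$, multiplication by $\one_A$ commutes with $M$. Therefore $A\mapsto\mathcal E(\one_Af)$ is a measure on $\calF_{j-1}$, and it is at most $\Pr[A]$. Its density $\omega$ with respect to $\Pr$ lies in $[0,1]$ and has $\Ex\,\omega\le e_j$. Applying \eqref{eq:green} to $\one_Af$ gives
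\[
\Pr[x>y\mid\calF_{j-1}]\le C(\omega+e^{-cy})\qquad\text{for all }y\ge0 .
\]
Define the $\calF_{j-1}$-measurable threshold $y_*\in[0,\infty]$ by $e^{-cy_*}=\omega$. Put $\tilde x=x$ if $x$ is finite and at most $y_*$, and $\tilde x=0$ otherwise. Conditionally on $\calF_{j-1}$, the event $x\neq\tilde x$ has probability at most $2C\omega$, and the event $\tilde x>y$ has probability at most $2Ce^{-cy}$. Halving $c$ gives the exponential moment.
\end{proof}

\section{Spreading invariance from one bond}\label{sec:spreading}

The results of this section hold in every representation.

\begin{lemma}\label{lem:site}
For every $\epsilon>0$ there is $T=T(q,\epsilon)$ such that, if $i$ is one of the two sites of bond $j$, then
\[
\norm{(M_j^T-\Pi_j)\,\Pi_{[i,i]}}\le\epsilon .
\]
\end{lemma}

\begin{proof}
It suffices to treat a nontrivial irrep of the group on bond $j$, of size $R$, and a unit vector $v$ fixed by the unitaries on site $i$. Let $X$ be $\sigma_1$ on site $i$, and consider the statistic $p=\abs{\Tr(\xi X)}$. The adjoint representation is irreducible, so $\bar p\ge cR$.

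Since $J(X)v=0$, Lemma~\ref{lem:classical} gives $\norm{p\,\calW v}\le C\sqrt R$. The part of $\calW v$ on $\{p>R^{3/4}\}$ therefore has norm at most $CR^{-1/4}$. On the complement, the dip is at least $\frac14\log R-C$. By the adjoint of \ref{lem:escape},
\[
\norm{M_j^Tv}\le C\big(R^{-c}+e^{-cT^{1/4}}\big).
\]
This is at most $\epsilon$ when $R$ and $T$ exceed a constant depending on $q$ and $\epsilon$. For the remaining bounded values of $R$, use \ref{thm:varju}.
\end{proof}

\begin{proposition}\label{prop:spread}
For every representation of $\PU(q^n)$, every unit vector $\psi$, and every bond $a$,
\[
\norm{\Pi_{[1,n]}\psi}^2\ge\norm{\Pi_a\psi}^2-\tfrac14-CE .
\]
\end{proposition}

\begin{proof}
Put $Q_j=\Pi_{[a,j]}$ for $j\ge a$, and $Q_j=\one$ for $j<a$. These projectors decrease with $j$. Fix an integer $k$ so large that $\epsilon=2(1-\Delta_0)^k$ satisfies $2(2k+1)\epsilon^2\le\frac18$.

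Let $a+1\le j<n$. Apply to $Q_j$ the $2k$ layers of bond projectors that make up $k$ steps of the Haar brickwork on $[a,j+1]$. By \ref{thm:haar}, the result is within $\epsilon/2$ of $Q_{j+1}$. By induction, the range after $r-1$ layers lies in the range of $Q_{j-r+1}$. So in layer $r$ the projectors $\Pi_i$ with $i\le j-r$ act trivially, and we delete them. At most $4k^2$ factors remain, all supported on $[j-2k+1,j+1]$.

Each remaining factor $\Pi_i$ acts on vectors that are invariant on one site of bond $i$. In the first layer this is site $j$. In later layers, the preceding layer covers a site of the bond, because the interval has at least three sites. Replace each remaining $\Pi_i$ by $M_i^T$, and call the product $A_j$. By \ref{lem:site} and a telescoping sum, we can fix $T=T(q)$ so that $\norm{A_jQ_j-Q_{j+1}}\le\epsilon$. Since $A_jQ_{j+1}=Q_{j+1}$, this says
\[
\norm{(Q_j-Q_{j+1})A_j^\dagger}\le\epsilon .
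\]

The operator $A_j$ commutes with $Q_{j-2k}$ and with $Q_{j+1}$. Consequently,
\[
\norm{(Q_j-Q_{j+1})\psi}\le\norm{(\one-A_j^\dagger)\psi}+\epsilon\,\norm{(Q_{j-2k}-Q_{j+1})\psi}.
\]
By \eqref{eq:power}, the square of the first term is at most $C\sum_{j-2k<i\le j}e_i$. Also, the projectors $Q_{j-2k}-Q_{j+1}$ sum to at most $(2k+1)\one$. Squaring and summing over $j$ gives
\[
\norm{\Pi_a\psi}^2-\norm{\Pi_{[a,n]}\psi}^2\le CE+\tfrac18 .
\]
The mirror image of this argument extends $[a,n]$ to $[1,n]$ at the same cost.
\end{proof}

\section{Staircase circuits}\label{sec:staircases}

\begin{proposition}\label{prop:stair}
There is $\delta_0=\delta_0(q)>0$ such that every $\delta\in(0,\delta_0]$ admits $\ell_\delta\ge4$ and $c_\delta>0$ with the following property. If $\ell\ge\ell_\delta$, then in every irrep of $\PU(q^\ell)$ whose size satisfies
\[
\delta^{-\ell/6}\le R\le\delta^{-\ell/2},
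\]
every unit vector has $E\ge c_\delta$.
\end{proposition}

The proof needs three lemmas. The first shows that a random staircase hardly moves $\psi$. The second shows that the terms of the phase start large. The third shows that they decrease regularly at the point where they become small.

\begin{lemma}\label{lem:cheap}
Let $g_1,\dots,g_k$ be group elements, and let $\varepsilon_1,\dots,\varepsilon_k$ be independent and uniform in $\{\pm1,\pm2\}$. Then $W=g_k^{\varepsilon_k}\cdots g_1^{\varepsilon_1}$ satisfies
\[
\Ex_\varepsilon\norm{\rho(W)\psi-\psi}^2\le5\Big(\sum_j\norm{\rho(g_j)\psi-\psi}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The operator $L_j=\Ex\,\rho(g_j)^{\varepsilon_j}$ has eigenvalues $\frac12(\cos\phi+\cos2\phi)\in[-\frac9{16},1]$, where $e^{\ii\phi}$ runs over the eigenvalues of $\rho(g_j)$. Put $N_j=\one-L_j$. Then $\norm{N_j^{1/2}\psi}^2\le\frac54\norm{\rho(g_j)\psi-\psi}^2$.

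The vectors $v_j=L_j\cdots L_1\psi-\psi$ satisfy $v_j=L_jv_{j-1}-N_j\psi$. Since $\one-L_j^2\succeq\frac7{16}N_j$,
\begin{align*}
\norm{v_j}^2-\norm{v_{j-1}}^2
&\le-\tfrac7{16}\norm{N_j^{1/2}v_{j-1}}^2+2\norm{N_j^{1/2}v_{j-1}}\,\norm{N_j^{1/2}\psi}+2\norm{N_j^{1/2}\psi}^2\\
&\le5\norm{N_j^{1/2}\psi}^2 .
\end{align*}
Sum over $j$, and use $\Ex_\varepsilon\norm{\rho(W)\psi-\psi}^2=-2\operatorname{Re}\langle\psi,v_k\rangle\le2\norm{v_k}$.
\end{proof}

We compute the means $\bar p$ as follows. Let $\eta^1,\eta^2,\dots$ be linear functionals on the traceless operators on a bond, and let $Y_1,Y_2,\dots$ be such operators. Schur orthogonality for the adjoint representation gives
\begin{equation}\label{eq:schur}
\Ex_{u\sim\text{Haar}}\abs[\Big]{\sum_a\eta^a(u^\dagger Y_au)}^2=\frac1{q^4-1}\sum_{a,a'}\langle\eta^a,\eta^{a'}\rangle\,\langle Y_a,Y_{a'}\rangle ,
\end{equation}
where a functional is identified with its vector of values on the basis $\sigma_i\otimes\sigma_{i'}$, $(i,i')\neq(0,0)$.

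\begin{lemma}\label{lem:crude}
In the setting of \S\ref{sec:coherent}, let $X$ be an operator on $[1,j-1]$, where $2\le j\le\ell$. With probability at least $0.99-CE$,
\[
\Big(\sum_\beta\abs{\Tr(\xi\,X\otimes\sigma_\beta)}^2\Big)^{1/2}\ge e^{-C\ell}R\,\norm X_2 .
\]
\end{lemma}

\begin{proof}
For a string $\mathbf a$ of $k$ indices, let $\sigma_{\mathbf a}$ be the corresponding product operator on $[1,k]$. Write $\xi_{\mathbf a}=\Tr(\xi\sigma_{\mathbf a})$ and $X=\sum X_{\mathbf a}\sigma_{\mathbf a}$. Define the statistics
\[
p_k^2=\sum_{\abs{\mathbf a}=k}\abs{\xi_{\mathbf a}}^2\quad(1\le k\le\ell),\qquad
r_k^2=\sum_{\abs{\mathbf b}=j-k}\ \sum_\beta\ \abs[\Big]{\sum_{\abs{\mathbf a}=k-1}X_{\mathbf{ab}}\,\xi_{\mathbf a\beta}}^2\quad(1\le k\le j).
\]
Then $p_\ell^2=d\Tr\xi^2\ge R^2$ and $r_1=\norm X_2\,p_1$, while $r_j$ is the quantity to be bounded. We claim that the means at bond $k$ satisfy
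\[
\bar p_k^{\,2}\ge\frac{p_{k+1}^2}{q^2+1},\qquad\bar r_{k+1}^{\,2}\ge\frac{r_k^2}{q^2+1}.
\]

For the first inequality, the coefficients that are trivial on both sites of the bond are unchanged. By \eqref{eq:schur}, the others leave on average a fraction $(q^2-1)/(q^4-1)$ of their weight on strings that are trivial on site $k+1$.

For the second, fix the last $j-k-1$ indices $\mathbf b'$ and put $\eta^i(Y)=\sum_{\mathbf a}X_{\mathbf ai\mathbf b'}\Tr(\xi\,\sigma_{\mathbf a}\otimes Y)$. The corresponding part of $r_{k+1}^2$ is $\sum_\beta\abs{\sum_i\eta^i(\sigma_i\otimes\sigma_\beta)}^2$. By \eqref{eq:schur} its mean is $\sum_i\norm{\eta^i}^2/(q^2+1)$. The corresponding part of $r_k^2$ is $\sum_{i,\beta}\abs{\eta^i(\sigma_\beta\otimes\one)}^2\le\sum_i\norm{\eta^i}^2$. This proves the claim.

Chaining these inequalities gives $r_j\ge(q^2+1)^{-\ell}e^{-\Sigma}R\norm X_2$, where $\Sigma$ is a sum of dips, at most two at each bond. By \ref{lem:dips}, outside an event of probability $CE$ the sum $\Sigma$ equals a nonnegative variable of mean at most $C\ell$. Markov's inequality finishes the proof.
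\end{proof}

\begin{lemma}\label{lem:cross}
For every $C_1$ there is $\theta_0$ with the following property. Let $(z_j)_{j_1\le j\le\ell}$ be a real process adapted to a filtration $(\calF_j)$, with $z_{j_1}>0$. For $j_1\le j<\ell$, let $y_j\ge0$ be $\calF_{j+1}$-measurable, and suppose that for some $\theta\ge\theta_0$,
\[
\abs{z_{j+1}-z_j+1}\le y_j,\qquad\Ex[e^{\theta y_j}\mid\calF_{j-1}]\le C_1 .
\]
Let $s$ be the first $j$ with $z_j\le0$, or $\ell$ if there is none. With probability at least $0.99$, either $s=\ell$, or
\begin{equation}\label{eq:regular}
z_s\ge-1.1\quad\text{and}\quad y_s+\dots+y_{s+i}\le0.1\,(i+1)\ \text{ for all }0\le i<\ell-s .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\varphi\ge0$ satisfies $\Ex[\varphi(y_i)^2\mid\calF_{i-1}]\le\kappa^2$ for all $i$. Separate the even and odd indices by Cauchy--Schwarz, and condition successively in each product. This gives
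\begin{equation}\label{eq:product}
\Ex\big[\varphi(y_{j+1})\cdots\varphi(y_{j+k})\mid\calF_j\big]\le\kappa^k .
\end{equation}
First take $\varphi(y)=e^{\theta(y-0.1)/2}$, for which $\kappa\to0$ as $\theta\to\infty$. Conditioning on $\calF_s$ shows that the probability that $y_{s+1}+\dots+y_{s+k}>0.1k$ for some $k$ is at most $\kappa/(1-\kappa)$. It remains to show that $y_{s-1}$ and $y_s$ are unlikely to exceed $0.1$.

Now take $\varphi(y)=e^{1+y}\one_{\{y>0.1\}}$, for which again $\kappa\to0$. Put $w(z)=e^{-\abs z}$, and
\[
\Sigma_0=\sum_{j<\ell}\Ex\,w(z_j),\qquad\Sigma_1=\sum_{j<\ell}\Ex\,w(z_j)\varphi(y_j).
\]
Considering the cases $y_j\le0.1$ and $y_j>0.1$ separately, we have
\[
\int_{z_{j+1}}^{z_j}w(z)\,\mathrm dz\ge w(z_j)\big(\tfrac12-\varphi(y_j)\big).
\]
The signed integrals on the left telescope to at most $2$. Hence $\Sigma_0\le4+2\Sigma_1$.

For a bound in the other direction, note that $w(z_{i+1})\le e^{1+y_i}w(z_i)$. If $y_j>0.1$, let $y_{j-k+1},\dots,y_j$ be the longest run of terms exceeding $0.1$ that ends at $j$. Then
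\[
w(z_j)\varphi(y_j)\le w(z_{j-k+1})\,\varphi(y_{j-k+1})\cdots\varphi(y_j).
\]
If the run starts at $j_1$, bound the first factor by one. Otherwise $y_{j-k}\le0.1$, and that factor is at most $4w(z_{j-k})$. By \eqref{eq:product}, $\Sigma_1\le(4\Sigma_0+1)\kappa/(1-\kappa)$. For $\kappa\le\frac1{32}$, the two bounds together give $\Sigma_1\le70\kappa$.

Suppose $s<\ell$. If $y_{s-1}>0.1$, then $0<z_{s-1}\le1+y_{s-1}$, so $w(z_{s-1})\varphi(y_{s-1})\ge1$. If $y_{s-1}\le0.1$, then $z_s\ge-1.1$, and $y_s>0.1$ would give $w(z_s)\varphi(y_s)\ge1$. These two events thus have total probability at most $\Sigma_1$, which is small when $\theta$ is large.
\end{proof}

\begin{proof}[Proof of \ref{prop:stair}]
We take $\delta$ small in terms of $q$, and then $\ell$ large and $E$ small in terms of $\delta$, and derive a contradiction. Write $R=\delta^{-r}$, so that $\ell/6\le r\le\ell/2$, and put $m=\lceil2r/3\rceil$.

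\smallskip\noindent\emph{Step i. The staircase.}
Let $S$ be the swap of two sites. By \ref{lem:approx}, for $2\le j<\ell$ choose $g_j$ on bond $j$ with $\norm{g_j-e^{\ii\delta S}}\le\delta^2$. Choose also $g_1$ on bond $1$ within $0.1$ of a traceless unitary on site $2$. All of them satisfy $\norm{\rho(g_j)\psi-\psi}^2\le C_\delta e_j$.

Let $\varepsilon_2,\dots,\varepsilon_{\ell-1}$ be uniform in $\{\pm1,\pm2\}$, independent of each other and of $\xi$. Define unitaries $A_j$ on $[1,j]$ by
\[
A_2=g_1,\qquad A_{j+1}=g_j^{\varepsilon_j}A_jg_j^{-\varepsilon_j}.
\]
Expand $A_j=B_0^j\otimes\one+\sum_\alpha B^j_\alpha\otimes\sigma_\alpha$, with the coefficients supported on $[1,j-1]$. Then
\begin{equation}\label{eq:increment}
A_{j+1}-A_j=\sum_\alpha B^j_\alpha\otimes D^j_\alpha(\varepsilon_j),\qquad D^j_\alpha(\varepsilon)=g_j^\varepsilon(\sigma_\alpha\otimes\one)g_j^{-\varepsilon}-\sigma_\alpha\otimes\one .
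\end{equation}
The operators $D^j_\alpha(\varepsilon)$ are traceless, and
\[
D^j_\alpha(\varepsilon)=\varepsilon\delta K_\alpha+\mathcal O(\delta^2),\qquad K_\alpha=\ii[S,\sigma_\alpha\otimes\one]=\ii(\one\otimes\sigma_\alpha-\sigma_\alpha\otimes\one)S .
\]
The $K_\alpha$ are orthogonal, have $\norm{K_\alpha}_2^2=2$, and have zero partial trace over the second site.

Let $T_{\alpha\beta}$ be the operator on site $j$ that multiplies $\sigma_\beta$ on site $j+1$ in $D^j_\alpha(\varepsilon_j)$. Then
\begin{equation}\label{eq:recursion}
B^{j+1}_\beta=\sum_\alpha B^j_\alpha\otimes T_{\alpha\beta},\qquad
\Big(\sum_\beta\langle T_{\alpha\beta},T_{\alpha'\beta}\rangle\Big)_{\alpha,\alpha'}=2\varepsilon_j^2\delta^2\,\one+\mathcal O(\delta^3).
\end{equation}
For small $\delta$, it follows that
\begin{equation}\label{eq:sizes}
\norm{B^j_\alpha}\le C\delta^{0.95(j-2)},\qquad\sum_\alpha\norm{B^j_\alpha}_2^2\ge\tfrac12\delta^{2(j-2)} .
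\end{equation}

\smallskip\noindent\emph{Step ii. A phase that is nearly trivial.}
Let $V=A_\ell A_m^{-1}$. By \eqref{eq:increment} and \eqref{eq:sizes}, we can write $V=e^{\ii X}$ with $\norm X\le R^{-0.6}$ when $\ell$ is large. The unitary $V$ is a product of $g_1$, $g_1^{-1}$, two random words as in \ref{lem:cheap}, and their inverses. Hence $\Ex_\varepsilon\norm{\rho(V)\psi-\psi}^2\le C_\delta\sqrt E$.

Put $\phi(\xi,\varepsilon)=\Tr(\xi X)$. Since $d^2R^{-0.1}\le(q^2\delta^{1/60})^\ell$, Lemma~\ref{lem:classical} gives
\begin{equation}\label{eq:trivial}
\Ex\,\abs{e^{\ii\phi}-1}^2\le C_\delta\sqrt E+o(1).
\end{equation}
Here the expectation is over $\xi$ and $\varepsilon$, and $o(1)$ tends to zero as $\ell\to\infty$, uniformly in all other data.

The trace norm of $\xi$ is $R$, and $R\norm X^2\le R^{-0.2}$. Therefore
\begin{equation}\label{eq:phase}
\ii\phi=\sum_{j=m}^{\ell-1}F_j+o(1),\qquad F_j=\Tr\big(\xi(A_{j+1}-A_j)A_m^{-1}\big).
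\end{equation}
The term $F_j$ depends on the exponents only through $\varepsilon_2,\dots,\varepsilon_j$.

\smallskip\noindent\emph{Step iii. Consecutive terms.}
Fix the exponents. For $j>m$, the operators $\tilde B^j_\alpha=B^j_\alpha A_m^{-1}$ are supported on $[1,j-1]$ and obey the recursion in \eqref{eq:recursion}. Define the statistic
\[
Z_j^2=\sum_{\alpha,\beta}\abs{\Tr(\xi\,\tilde B^j_\alpha\otimes\sigma_\beta)}^2 .
\]
It is $\calF_j$-measurable and involves only $\varepsilon_2,\dots,\varepsilon_{j-1}$.

For $m<j<\ell$, consider the functionals $\eta^\alpha(Y)=\Tr(\xi\,\tilde B^j_\alpha\otimes Y)$ on the traceless operators on bond $j$. Put $N^2=\sum_\alpha\norm{\eta^\alpha}^2$. In these terms,
\[
Z_j^2=\sum_{\alpha,\beta}\abs{\eta^\alpha(\sigma_\beta\otimes\one)}^2,\qquad
Z_{j+1}^2=\sum_{\beta,\beta'}\abs[\Big]{\sum_\alpha\eta^\alpha(T_{\alpha\beta}\otimes\sigma_{\beta'})}^2,\qquad
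F_j=\sum_\alpha\eta^\alpha(D^j_\alpha(\varepsilon_j)).
\]
Letting $\varepsilon_j$ range over its four values, we obtain eleven statistics. They are $Z_j$, the four versions of $Z_{j+1}/\delta$, and the six quantities $\abs{F_j-F_j'}/\delta$, where $F_j$ and $F_j'$ use different values of $\varepsilon_j$.

Each of the eleven is at most $CN$, as is $\abs{F_j}/\delta$. Each has $\bar p\ge cN$ at bond $j$, by \eqref{eq:schur} and the Gram matrices computed in Step i. Let $x_j$ be the largest of their dips. It does not depend on $\varepsilon_j$ or on later exponents. Put
\[
y_j=\frac{C_2+x_j}{\log(1/\delta)},
\]
with $C_2=C_2(q)$ large enough to absorb these constants. Whenever $y_j$ is finite,
\begin{equation}\label{eq:step}
\delta^{1+y_j}Z_j\le Z_{j+1},\ \abs{F_j-F_j'}\le\delta^{1-y_j}Z_j,\qquad\abs{F_j}\le\delta^{1-y_j}Z_j ,
\end{equation}
where the two-sided bound applies to both middle quantities.

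\smallskip\noindent\emph{Step iv. The first small term.}
Let $s$ be the first $j>m$ with $Z_j\le1$. By \eqref{eq:sizes}, $Z_j\le CR\delta^{0.95(j-2)}$, so $s\le\lceil0.6\ell\rceil<\ell$ always.

At the other end, apply \ref{lem:crude} to the $\tilde B^{m+1}_\alpha$ of largest $2$-norm. By \eqref{eq:sizes}, with probability at least $0.99-CE$,
\[
Z_{m+1}\ge c\,e^{-C\ell}\delta^{-r/3}\ge1/\delta .
\]

Use \ref{lem:dips} to replace each $x_j$ by $\tilde x_j$, and define $\tilde y_j$ accordingly. The probability that any of them changes is at most $C\sum_je_j=CE$. Moreover, $\Ex[e^{\theta\tilde y_j}\mid\calF_{j-1}]\le C$ for $\theta=c\log(1/\delta)$.

Let $z_{m+1}=\max\{1,\log_{1/\delta}Z_{m+1}\}$, and let $z_{j+1}$ be the point of $[z_j-1-\tilde y_j,\ z_j-1+\tilde y_j]$ nearest to $\log_{1/\delta}Z_{j+1}$. For small $\delta$, Lemma~\ref{lem:cross} applies to $(z_j)$ and $(\tilde y_j)$. Outside the exceptional events just described, \eqref{eq:step} shows that $z_j=\log_{1/\delta}Z_j$ for all $j$.

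Thus, with probability at least $0.98-CE\ge0.9$, the pair $(\xi,\varepsilon)$ is \emph{regular}, meaning that
\[
\delta^{1.1}\le Z_s\le1,\qquad y_s+\dots+y_{s+i}\le0.1\,(i+1)\quad(0\le i<\ell-s).
\]
For a regular pair, \eqref{eq:step} gives $\abs{F_{s+i}}\le\delta^{0.9(i+1)}Z_s$, and hence
\begin{equation}\label{eq:tail}
\sum_{j>s}\abs{F_j}\le2\delta^{1.8}Z_s .
\end{equation}

\smallskip\noindent\emph{Step v. Resampling.}
Form $\varepsilon'$ by keeping $\varepsilon_j$ for $j<s$ and drawing the other exponents afresh. Given $\xi$, the event $s=j$ depends only on the exponents before $j$. So $(\xi,\varepsilon')$ has the same distribution as $(\xi,\varepsilon)$. The two pairs also have the same $s$, $Z_s$ and $y_s$.

With probability at least $\frac34-0.2>\frac12$, both pairs are regular and $\varepsilon'_s\ne\varepsilon_s$. Compare their phases $\phi$ and $\phi'$ on this event, using \eqref{eq:phase}. The terms before $s$ cancel. By \eqref{eq:step}, the terms at $s$ differ by between $\delta^{1.1}Z_s$ and $\delta^{0.9}Z_s$ in absolute value. The later terms contribute at most $4\delta^{1.8}Z_s$, by \eqref{eq:tail}. For small $\delta$ and large $\ell$ we obtain
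\[
\delta^3\le\abs{\phi-\phi'}\le1 .
\]
Consequently,
\[
\tfrac14\delta^6\le\Ex\,\abs{e^{\ii\phi}-e^{\ii\phi'}}^2\le4\,\Ex\,\abs{e^{\ii\phi}-1}^2 .
\]
This contradicts \eqref{eq:trivial} when $\ell\ge\ell_\delta$ and $E<c_\delta$.
\end{proof}

\section{Spectral gaps of the circuits}\label{sec:gaps}

\begin{theorem}\label{thm:hamiltonian}
Let $\mu_1,\dots,\mu_{n-1}$ be positive measures with $\Delta_{t_0}(\mu_j)\ge\gamma>0$. Let
\[
\calH=\sum_j\big(\one-M(\mu_j,\tau_{t,t})\big),
\]
restricted to the orthogonal complement of the invariant vectors. Then
\begin{enumerate}
\item $\calH\succeq c_b\,\gamma$ if $t\le b^n$;
\item $\calH\succeq c\min\{\gamma,\sum_j\Delta_t(\mu_j)\}$ for every $t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\psi$ be a unit vector orthogonal to the invariant vectors, and put $h=\langle\psi,\calH\psi\rangle$. The convolution powers $\mu_j^{*\lceil1/\gamma\rceil}$ satisfy the standing assumption of \S\ref{sec:conventions}. Define $M_j$, $e_j$ and $E$ using these powers, so that $E\le2h/\gamma$. By \ref{prop:spread}, every bond $a$ satisfies
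\begin{equation}\label{eq:seed}
\tfrac34\le\norm{(\one-\Pi_a)\psi}^2+CE .
\end{equation}

For (2), we have $\calH\succeq\sum_j\Delta_t(\mu_j)(\one-\Pi_j)$. So some bond has $\norm{(\one-\Pi_a)\psi}^2\le h/\sum_j\Delta_t(\mu_j)$, and \eqref{eq:seed} gives the claim.

For (1), choose $\delta\le\delta_0$ with $\delta^{-1/2}\ge2b$. We construct nested intervals $I_0\supset I_1\supset\dots\supset I_K$ of lengths $\ell_k$, starting with $I_0=[1,n]$. Let $E_k$ be the sum of $e_j$ over the bonds inside $I_k$. If $\ell_k\ge\ell_\delta$, let $I_{k+1}$ consist of either the first or the last $\lfloor\ell_k/2\rfloor$ sites of $I_k$, whichever has the smaller energy. Otherwise stop. Then $\sum_kE_k\le2E$ and $2\le\ell_K<\ell_\delta$.

Let $P_k$ project onto the irreps of the group on $I_k$ that have size at most $\delta^{-\ell_k/2}$. These projectors commute, since the intervals are nested. Also $P_0=\one$, since $2t\le\delta^{-n/2}$. Therefore
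\[
\one-P_K\preceq\sum_{k<K}P_k(\one-P_{k+1}).
\]
Restriction does not increase size, and $\ell_{k+1}\ge\ell_k/3$. So the range of $P_k(\one-P_{k+1})$ lies in the sum of the irreps on $I_k$ whose size is between $\delta^{-\ell_k/6}$ and $\delta^{-\ell_k/2}$. By \ref{prop:stair}, the weight of $\psi$ there is at most $E_k/c_\delta$. Hence $\norm{(\one-P_K)\psi}^2\le2E/c_\delta$.

Take a bond $a$ inside $I_K$. On the range of $P_K$, its irreps have size at most $\delta^{-\ell_\delta/2}$. So \ref{thm:varju} gives $P_K(\one-\Pi_a)\preceq C_\delta(\one-M_a)$. We conclude that $\norm{(\one-\Pi_a)\psi}^2\le C_\delta E$. By \eqref{eq:seed}, $E\ge c_b$, which proves (1).
\end{proof}

\begin{lemma}\label{lem:detect}
Let $0\preceq L_j\preceq\one$, and suppose that $L_i$ and $L_j$ commute whenever $\abs{i-j}\ge2$. If $\sum_j(\one-L_j^2)\succeq g$ with $0\le g\le1$, then the product of all the $L_j$, in any order, has norm at most $1-g/38$.
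\end{lemma}

\begin{proof}
Apply the factors in order to a unit vector, and call the result $v$. Let $v_j$ be the vector just before $L_j$ is applied, and put $a_j^2=\norm{v_j}^2-\norm{L_jv_j}^2$. Then $\sum_ja_j^2=1-\norm v^2$. With $S_j=(\one-L_j)^{1/2}$, both $\norm{S_jv_j}$ and $\norm{v_j-L_jv_j}$ are at most $a_j$.

Follow the norm of $S_j$ applied to the current vector, starting from $v_j$. A factor that commutes with $S_j$ cannot increase it, and a factor $L_{j\pm1}$ increases it by at most $a_{j\pm1}$. Hence $\norm{S_jv}\le a_{j-1}+a_j+a_{j+1}$, and
\[
g\norm v^2\le2\sum_j\norm{S_jv}^2\le18\,(1-\norm v^2).
\]
So $\norm v^2\le1-g/19$.
\end{proof}

\begin{proof}[Proof of \ref{thm:main} and \ref{thm:add}]
We may assume $\gamma>0$. Work on the orthogonal complement of the invariant vectors in $\tau_{t,t}$, and put $G_j=M(\nu_j,\tau_{t,t})$. Both $G_j^\dagger G_j$ and $G_jG_j^\dagger$ are moment operators of positive measures, whose gaps at every order are at least those of $\nu_j$.

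Let $L_j=(G_jG_j^\dagger)^{1/2}$ for odd $j$, and $L_j=(G_j^\dagger G_j)^{1/2}$ for even $j$. Polar decomposition of each layer gives
\[
\norm[\Big]{\prod_{j\text{ even}}G_j\prod_{j\text{ odd}}G_j}=\norm[\Big]{\prod_{j\text{ even}}L_j\prod_{j\text{ odd}}L_j}.
\]
Theorem~\ref{thm:hamiltonian} bounds $\sum_j(\one-L_j^2)$ from below. Lemma~\ref{lem:detect} then gives \ref{thm:main}(1) and \ref{thm:add}.

For the Random Bond walk, convexity and \ref{thm:hamiltonian}(1) show that every unit vector $\psi$ satisfies
\[
\norm[\Big]{\frac1{n-1}\sum_jG_j\psi}^2\le1-\frac1{n-1}\sum_j\langle\psi,(\one-G_j^\dagger G_j)\psi\rangle\le1-\frac{c_b\gamma}{n-1}.
\]
The measure $\nu_{\mathsf{All}}$ is the average of the conjugates of $\nu_{\mathsf{1D}}$ by the permutations of the sites, so its gap is at least as large. This proves \ref{thm:main}(2).
\end{proof}

\begin{remark}
The restriction $t\le b^n$ is used only to obtain $P_0=\one$ in the proof of \ref{thm:hamiltonian}. It reflects a limit of the construction: a staircase on $n$ sites with a fixed $\delta$ resolves angles only down to about $\delta^n$.
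\end{remark}

\section{Unitary designs and circuit complexity growth}\label{sec:applications}

A measure $\nu$ on $\PU(d)$ is an approximate unitary $t$-design with multiplicative error $\epsilon$ if the channel $A\mapsto\Ex_{U\sim\nu}\,U^{\otimes t}AU^{\dagger\otimes t}$ lies between $1-\epsilon$ and $1+\epsilon$ times the corresponding Haar channel in the completely positive order. This holds for $\nu^{*k}$ as soon as
\begin{equation}\label{eq:design}
k\ge\frac{2t\log d+\log(1/\epsilon)}{\Delta_t(\nu)};
\end{equation}
see~\cite{BHH} and \cite[Lemma 2.6]{CHH}.

\begin{proof}[Proof of \ref{cor:applications}]
We observed after \ref{thm:main} that $\gamma>0$. Part (1) follows from \ref{thm:main}(1) and \eqref{eq:design}.

For (2), apply \ref{thm:main}(2) with $b=4$. By \eqref{eq:design}, $\nu_{\mathsf{All}}^{*L}$ is a design with multiplicative error $\frac12$ of some order $t=\Theta(L/n^2)$, where $1\le t\le4^{(1-\kappa)n}$. The counting argument in \cite[\S5]{BH} uses only this design property. It shows that a sample from such a design needs $\Omega(nt/\log(nt))$ two-qubit gates to be approximated within $\eta$, except with probability $e^{-\Omega(nt)}$. Substituting the value of $t$ gives the claim.
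\end{proof}

\end{document}
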